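\documentclass[runningheads,a4paper]{llncs}
\usepackage{amssymb}
\usepackage{amsmath}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Ent}{\mathrm{H}}
\newcommand{\Inf}{\mathrm{I}}

\begin{document}
\mainmatter

\title{The Threshold for Near-Logarithmic Supports in Many-Player Well-Supported Nash Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Supports of Many-Player Well-Supported Equilibria}
\institute{}
\maketitle

\begin{abstract}
In an $\eps$-well-supported Nash equilibrium ($\eps$-WSNE), nobody uses an action that earns more than $\eps$ less than a best response. For fixed $m$ and $\eps>0$, sampling shows that an $m$-player game with $n$ actions per player and payoffs in $[0,1]$ has an $\eps$-WSNE with supports of size $O(\log n)$. We determine, asymptotically in $m$, how large $\eps$ must be before this bound can be improved by a fixed power of $\log n$. The threshold is $\eps=1-m^{-(1+o(1))m}$.

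Write $\eps=1-q^{-m}$ with $q\ge2$. For all sufficiently large $n$, we construct win-lose games in which every $\eps$-WSNE has a support of size at least $(\log n)^{1-O(q\log^4 m/m)}$. The exponent tends to $1$ when $q=o(m/\log^4 m)$. Conversely, when $q\ge 24m$, every game has an $\eps$-WSNE with supports of size $O(m^6\sqrt{\log n})$. For each fixed $g\ge2$, supports of size $O_{m,g}((\log n)^{1/g})$ suffice when $q\ge 8m^{2g-1}$. The lower bound rests on a robust theorem of Caccetta-H\"aggkvist type, and the upper bounds on an information-theoretic method for closing cycles. By comparison, ordinary $\eps$-Nash equilibria have constant supports already at $\eps=1-\frac1m$.
\end{abstract}

\section{Introduction}\label{sec:intro}

There are two standard ways to relax the definition of a Nash equilibrium. In an \emph{$\eps$-Nash equilibrium}, each player's expected payoff is within $\eps$ of the best response payoff. In an \emph{$\eps$-well-supported Nash equilibrium} ($\eps$-WSNE), this must hold separately for every action that is used. Payoffs lie in $[0,1]$, so both notions are vacuous at $\eps=1$.

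A basic question about either notion is how many actions an equilibrium has to use. For a fixed number of players with $n$ actions each, and fixed $\eps>0$, sampling from an exact equilibrium gives supports of size $O(\log n)$; see \cite{Alt94,LMM03,KS10,BBP14}. This bound underlies the quasi-polynomial approximation schemes for Nash equilibria.

For $\eps$-Nash equilibria it is known when constant supports suffice. With two players, supports of size two achieve $\eps=\frac12$ \cite{DMP09}, whereas any smaller $\eps$ can require logarithmic supports \cite{FNS07}. With $m$ players, constant supports achieve $\eps=1-\frac1m$ and no better \cite{BGR08,HRS08}.

Well-supported equilibria behave differently. Daskalakis, Mehta and Papadimitriou~\cite{DMP09} related their supports to short cycles and undominated sets in digraphs. Anbalagan, Norin, Savani and Vetta~\cite{ANSV13} constructed two-player games in which all small sets are covered and there are no short cycles. Together with a bipartite form of the Caccetta-H\"aggkvist conjecture~\cite{CH78}, this gave a lower bound of $\Omega(\sqrt[3]{\log n})$ for $\eps<\frac23$. Anbalagan et al.~\cite{AHL15} then showed that constant supports do not suffice for any $\eps<1$. These results leave open the range of $\eps$ in which the sampling bound is essentially optimal. We study that question as a function of the number of players.

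Related work concerns computation. Deligkas et al.~\cite{DFHM22} showed that, in two-action graphical games of in-degree $d$, finding an $\eps$-WSNE changes from PPAD-complete to polynomial time at $\eps=1-2/(2^d+1)$. Deng et al.~\cite{DLWZ26} used constantly many players to amplify the hardness of $\eps$-Nash equilibria to any $\eps<1$. Our results are about existence and need no complexity assumption.

\subsection{Our Results}

Let $s(m,n,\eps)$ be the least $k$ such that every $m$-player game with at most $n$ actions per player has an $\eps$-WSNE in which all supports have size at most $k$. For $0<\alpha<1$, define
$$\eps_\alpha(m)=\inf\{\eps:\ s(m,n,\eps)=O((\log n)^\alpha)\text{ as }n\to\infty\}.$$

\begin{theorem}\label{thm:main}
For each fixed $\alpha\in[\frac12,1)$ we have $\eps_\alpha(m)=1-m^{-(1+o(1))m}$ as $m\to\infty$. For each fixed $\alpha\in(0,\frac12)$ we have $\eps_\alpha(m)=1-m^{-\Theta(m)}$.
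\end{theorem}

It helps to write $\eps=1-q^{-m}$. Roughly, a profile attains this value of $\eps$ if each player mixes uniformly over $q$ actions, and each of these actions wins against just one combination of the opponents' actions. Random games need logarithmic supports when $q\le 2$, up to a factor of two in $1-\eps$ (Proposition~\ref{prop:random}). The true transition comes much later. Theorem~\ref{thm:lower} shows that near-logarithmic supports are needed for $q=o(m/\log^4m)$. Theorem~\ref{thm:upper} shows that supports of order $\sqrt{\log n}$ suffice at $q=24m$. Thus the critical value of $q$ is $m$, up to a polylogarithmic factor.

The lower bound follows the plan of~\cite{ANSV13}: give every small profile a nearly perfect response, and then use a theorem about dense digraphs to show that some action in the support does badly. Actions that consist of lists of names also appear there. The new ingredient is a form of memory that only many players make possible. A name recorded by many independent opponents can be passed on at very little cost in the number of actions.

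The upper bound separates players who can be held to a low payoff from players who always have a high response, as in the two-player arguments of~\cite{DMP09,DFM22}. For the latter we find $4m$ actions each that support one another. We use the familiar fact, central to round elimination in communication complexity~\cite{SV08}, that a short message reveals little about a typical one of many independent inputs.

\section{A Lower Bound on Supports in Many-Player Games}\label{sec:lower}

An \emph{$m$-player game} has finite action sets $A_1,\dots,A_m$ and payoff functions $u_i:\prod_jA_j\to[0,1]$. It is \emph{win-lose} if all payoffs are in $\{0,1\}$. A \emph{profile} $x=(x_1,\dots,x_m)$ consists of independent mixed strategies. We write $u_i(a,x)$ for the expected payoff to player $i$ from action $a$ when the opponents play according to $x$. The profile is an \emph{$\eps$-WSNE} if
$$u_i(a,x)\ \ge\ \max_{b\in A_i}u_i(b,x)-\eps$$
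for every $i$ and every $a$ in the support of $x_i$. Logarithms, entropy $\Ent$ and mutual information $\Inf$ are in base two.

We first record what a random construction, in the style of~\cite{FNS07,BGR08}, achieves.

\begin{proposition}\label{prop:random}
If $m\ge2$ and $\eps<2^{0}-2^{1-m}$, then $s(m,n,\eps)>\frac{\log n}{2m}$ for all sufficiently large $n$.
\end{proposition}
\begin{proof}
Give each player $n$ actions. For each pair of actions belonging to different players, toss a coin to decide which beats the other. A player wins if her action beats those of all her opponents. Let $k=\lfloor \frac{\log n}{2m}\rfloor$. Given $k$ actions for each opponent, a fixed action beats them all with probability at least $n^{-1/2}$. Since $m\,n^{mk}e^{-\sqrt n}<1$ for large $n$, there is a game in which every player has a response of payoff $1$ to every profile with supports of size at most $k$.

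Take such a profile, and let $p_j(a)$ be the probability that $a$ beats the action of player $j$. The average of $p_j(a)$ over $i\ne j$ and $a\sim x_i$ is $\frac12$. By the AM-GM inequality, some supported action has payoff $\prod_{j\neq i}p_j(a)\le2^{1-m}$. \qed
\end{proof}

The rest of this section proves the following.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ such that, for all $m\ge3$ and $q\ge2$, and all $n$ sufficiently large in terms of $m$ and $q$,
$$s(m,n,1-q^{-m})\ \ge\ (\log n)^{1-Cq\log^4m/m}.$$
The bound is attained by win-lose games.
\end{theorem}

Set $\delta=q^{-m}$ and $T=\lceil5\cdot10^5\,q\log^4m\rceil$. We prove the bound with exponent $1-2T/m$. It is trivial if $2T\ge m$, so assume that $2T<m$. In particular, $m>10^6\log^4m$.\\

\noindent{\tt The Construction.}\\
Let $\sigma$ be large in terms of $m$ and $q$. For $0\le h\le T$ and $2\le t\le m-1$, put
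$$\sigma_h=\sigma^{(1+2/m)^h},\qquad c(t)=\Big\lceil\frac{m}{t-1}\Big\rceil .$$
Fix a set of $M=\lfloor\sigma_T\rfloor+1$ \emph{names}. All players have the same actions. An action $a$ consists of a name together with nested lists of names
$$L_0(a)\subseteq L_1(a)\subseteq\dots\subseteq L_T(a),\qquad |L_h(a)|\le\sigma_h,$$
none of which contains the name of $a$. The action $a$ \emph{wins}, and receives payoff $1$, if the actions of its $m-1$ opponents satisfy both of the following conditions.
\begin{itemize}
\item[(W1)] The name of every opponent's action is in $L_0(a)$.
\item[(W2)] If a name lies in the list $L_h$ of at least $t\ge2$ opponents, and $h+c(t)\le T$, then it lies in $L_{h+c(t)}(a)$.
\end{itemize}
Otherwise $a$ receives payoff $0$. Thus a name moves to later lists as it is passed on, and it moves slowly when many opponents have it.

The game has at most $M(T+2)^M$ actions per player. Put $k=\lfloor\sigma/(2m)\rfloor$. We begin with the covering property.

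\begin{lemma}\label{lem:cover}
Against any profile with supports of size at most $k$, every player has an action with payoff at least $1-\delta/2$.
\end{lemma}
\begin{proof}
Fix a player, and let $\theta=\delta/(2m(T+1))$. For a name $v$, let $F_h(v)$ be the expected number of opponents whose list $L_h$ contains $v$. Then $\sum_vF_h(v)\le m\sigma_h$. Call $v$ \emph{$(h,t)$-heavy} if $F_h(v)^{t-1}\ge\theta/(m\sigma_h)$.

The opponents are independent, so $v$ lies in at least $t$ of their lists $L_h$ with probability at most $F_h(v)^t$. The sum of these probabilities over the names that are not $(h,t)$-heavy is at most $\theta$. The number of $(h,t)$-heavy names is at most
$$m\sigma_h\Big(\frac{m\sigma_h}{\theta}\Big)^{1/(t-1)}\ \le\ \frac{m^2}{\theta}\,\sigma_h^{1+1/(t-1)}.$$

Now build an action $a$. Let $L_{h'}(a)$ contain the names of all actions in the opponents' supports, and all $(h,t)$-heavy names with $h+c(t)\le h'$. There are at most $mk\le\sigma/2$ names of the first kind. If $h+c(t)\le h'$, then
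$$\sigma_{h'}\ \ge\ \sigma_h^{1+2/(t-1)}\ \ge\ \sigma^{1/m}\,\sigma_h^{1+1/(t-1)}.$$
There are at most $m(T+1)$ pairs $(h,t)$. So, for large $\sigma$, there are at most $\sigma_{h'}/2$ names of the second kind. Hence the lists are nested and have permitted sizes. Give $a$ any name outside $L_T(a)$.

Condition (W1) always holds. By the union bound, (W2) fails with probability at most $m(T+1)\theta=\delta/2$. \qed
\end{proof}

It follows that, in a $(1-\delta)$-WSNE with small supports, every supported action wins with probability at least $\delta/2$. From this we extract a digraph with few vertices and large out-degree.

\begin{lemma}\label{lem:sample}
Suppose that every action supported by a profile $x$ wins with probability at least $\delta/2$. Let $Q=\lceil4q\rceil$ and $D=\lceil m/(8\log m)\rceil$. Then there is a digraph on $Qm$ vertices, each labelled by a player and an action, with the following property. Every vertex has exactly $D$ out-neighbours, they belong to distinct opponents, and their actions extend to a tuple against which the action of the vertex wins.
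\end{lemma}
\begin{proof}
The vertices are $Q$ independent samples from each $x_j$. Note that $Q\le m$. Condition on one sample $a$. We choose actions for its opponents one at a time. Let $\rho$ denote the probability that $a$ wins given the choices made so far, when the remaining opponents play according to $x$. Initially $\rho\ge q^{-m}/2$.

At opponent $j$, let $\Gamma$ be the set of actions that would leave a winning probability of at least $\rho/2$. These actions contribute at least $\rho/2$ to $\rho$. If $x_j(\Gamma)<1/Q$, call the step \emph{narrow}, and choose an action that gives a winning probability of at least $Q\rho/2$. Otherwise call the step \emph{wide}, and choose an action in $\Gamma$, taking one of the samples of player $j$ if possible. Given the past, a wide step finds such a sample with probability at least $1-e^{-1}>\frac12$.

At the end $\rho>0$, so $a$ wins against the chosen tuple. If there were $r$ narrow steps, then $1\ge Q^r(2q)^{-m}\ge Q^r(Q/2)^{-m}$. Hence $r\le m-m/\log Q$, and the number of wide steps is at least $m/\log m-1\ge m/(2\log m)$. By the Chernoff bound, fewer than $D$ samples are chosen with probability at most $e^{-m/(32\log m)}<m^{-2}$. A union bound over the $Qm\le m^2$ vertices finishes the proof. \qed
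\end{proof}

The Caccetta-H\"aggkvist conjecture says that a digraph with $N$ vertices and out-degree $D$ has a cycle of length at most $\lceil N/D\rceil$. A single cycle is not enough here, since (W2) passes on a name only when several opponents have it. We need a statement about generalized distances, which can fall sharply along a few of the arcs leaving a vertex but not along many. Its proof cuts the digraph along level sets, as is done with ordinary distances in~\cite{FKS10}.

\begin{theorem}\label{thm:digraph}
Let $G$ be a digraph on $N\ge2$ vertices in which every vertex has exactly $D\ge1$ out-neighbours, and let $\lambda\ge1$. Suppose that for each vertex $v$ there is a function $f_v:V(G)\to[0,1]$ such that
\begin{itemize}
\item[(a)] $f_v(v)=1$, and $f_v(a)=0$ for every in-neighbour $a$ of $v$;
\item[(b)] for every vertex $a$ and every $1\le t\le D$, the $t$-th largest of the numbers $f_v(a)-f_v(b)$, over the out-neighbours $b$ of $a$, is at most $\lambda/t$.
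\end{itemize}
Then $D^2\le128\,\lambda N\log^2N$.
\end{theorem}
\begin{proof}
As $D\le N$, we may assume that $D\ge32\lambda$. Draw $X$ from a stationary distribution of the random walk on $G$, and let $Y$ be a uniformly random out-neighbour of $X$. By (b), for each $v$,
$$\E\,(f_v(X)-f_v(Y))_+\ \le\ \frac1D\sum_{t=1}^D\frac\lambda t\ \le\ \gamma,\qquad\text{where }\gamma=\frac{2\lambda\log N}{D}.$$
Since $X$ and $Y$ have the same distribution, $\E|f_v(X)-f_v(Y)|\le2\gamma$. Averaging over $\theta\in(0,\frac12)$, we find a set $U_v=\{a:f_v(a)\le\theta\}$ that separates $X$ from $Y$ with probability at most $4\gamma$. By (a), it contains all in-neighbours of $v$. By (a) and (b), it contains fewer than $2\lambda\le D/16$ out-neighbours of $v$.

We now refine a partition of $V(G)$, starting with a single part. Call $v$ \emph{central} if its part contains at least $D/16$ of its in-neighbours and at least $D/8$ of its out-neighbours. While there is a central vertex $v$, split its part according to $U_v$. Both new parts have at least $D/16$ vertices, so the process stops after at most $16N/D$ splits. Let $\kappa$ be the probability that $X$ and $Y$ end in different parts. Then $\kappa\le64\gamma N/D$.

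Let $\mathcal E$ be the event that $X$ and $Y$ are in different parts, or that $Y$ has fewer than $D/8$ out-neighbours in its own part. From a vertex of the latter kind, the walk changes part with probability more than $\frac78$. So stationarity gives $\Pr[\mathcal E]\le\kappa+\frac87\kappa\le3\kappa$. If $\mathcal E$ does not occur then, because $Y$ is not central, $X$ is one of fewer than $D/16$ vertices determined by $Y$. As $\Ent(X)=\Ent(Y)$, we get
$$\log D=\Ent(Y\mid X)=\Ent(X\mid Y)\le1+\log\frac D{16}+3\kappa\log N.$$
Therefore $1\le\kappa\log N\le128\,\lambda N\log^2N/D^2$. \qed
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:lower}.}
Suppose that our game has a $(1-\delta)$-WSNE with all supports of size at most $k$. By Lemma~\ref{lem:cover}, every supported action has payoff at least $\delta/2$. Take the digraph given by Lemma~\ref{lem:sample}.

For vertices $v$ and $a$, let $d_v(a)$ be the least $h$ such that the name of $v$ lies in $L_h(a)$, and let $d_v(a)=T+1$ if there is no such $h$. Put $f_v=d_v/(T+1)$ and $\lambda=3m/(T+1)\ge1$. No action lists its own name, so (W1) gives condition (a) of Theorem~\ref{thm:digraph}.

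Condition (b) is trivial for $t=1$. For $t\ge2$, let $h$ be the $t$-th smallest value of $d_v$ on the out-neighbours of $a$. We claim that $d_v(a)\le h+c(t)$. This follows from (W2) if $h+c(t)\le T$, and from $d_v(a)\le T+1$ otherwise. Since $c(t)\le3m/t$, condition (b) holds.

We have $N=Qm\le5qm$ and $N\le m^2$. So Theorem~\ref{thm:digraph} gives
$$\frac{m^2}{64\log^2m}\ \le\ 128\cdot\frac{3m}{T+1}\cdot5qm\cdot4\log^2m.$$
That is, $T+1\le491520\,q\log^4m$, contrary to the choice of $T$. Hence every $(1-\delta)$-WSNE has a support of size greater than $k$.

Finally, given a large $n$, we may choose $\sigma$ so that $M(T+2)^M\le n$ and $\sigma_T=\Omega(\log n)$, with a constant depending on $m$ and $q$. As $(1+2/m)^T\le e^{2T/m}$, this gives $k=\Omega((\log n)^{\exp(-2T/m)})$. The theorem follows because $\exp(-2T/m)>1-2T/m$. \qed

\medskip
Theorem~\ref{thm:digraph} is tight apart from the logarithmic factors. Replace each vertex of a directed cycle of length $\lceil D/\lambda\rceil+1$ by $D$ copies. Let $f_v(a)$ be the distance from $a$ to the in-neighbourhood of $v$, divided by $\lceil D/\lambda\rceil$. Both conditions hold, and $N=O(D^2/\lambda)$ for $\lambda\le D$. We show next that the resulting limit on $q$ applies to all games.

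\section{An Upper Bound on Supports in Many-Player Games}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Let $m\ge3$ and $n\ge2$.
\begin{itemize}
\item[(a)] $s(m,n,1-(24m)^{-m})=O(m^6\sqrt{\log n})$.
\item[(b)] For each integer $g\ge2$, $s(m,n,1-(8m^{2g-1})^{-m})=O_{m,g}((\log n)^{1/g})$.
\end{itemize}
\end{theorem}

Fix a game with at most $n$ actions per player. A profile is \emph{$k$-uniform} if each strategy is uniform on a multiset of $k$ actions. Let $\HH$ be a set of players, and let $S=(S_1,\dots,S_m)$ be non-empty sets of actions.

We call $(\HH,S)$ \emph{$(k,\beta)$-covered} if, for each $i\in\HH$ and each $k$-uniform profile $y$ supported on $S$, some $a\in S_i$ has $u_i(a,y)\ge1-\beta$. A \emph{closed family of size $R$} in $(\HH,S)$ consists of non-empty sets $B_j\subseteq S_j$ with $|B_j|\le R$, such that for each $i\in\HH$ and $a\in B_i$ there is a pure profile $b\in\prod_jB_j$ with $u_i(a,b)\ge\frac12$. Closed families take the place of short cycles. Our first lemma reduces the theorem to finding them.

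\begin{lemma}\label{lem:reduce}
Let $0<\beta\le\frac12$, and suppose that every $(k,\beta)$-covered pair contains a closed family of size $R$. Then the game has a $(1-\delta)$-WSNE with supports of size at most $R+m+2mk$, where $\delta=\beta(2R+4m)^{1-m}$.
\end{lemma}
\begin{proof}
Let $\eta=2^{1-m}\beta$. A profile $y$ \emph{holds down} player $i$ if $u_i(a,y)\le1-\eta$ for all $a\in A_i$. For a pure profile $w$, let $G_j(w)=\{a\in A_j:u_j(a,w)\ge\frac12\}$. Call a $2k$-uniform profile $y$ \emph{admissible for $(w,\HH)$} if $y_j$ is supported on $G_j(w)\cup\{w_j\}$ for every $j\in\HH$.

Given $w$, start with $\HH=\emptyset$. While some player outside $\HH$ is held down by no admissible profile, add that player to $\HH$. Let $\HH(w)$ be the final set. The set of admissible profiles only shrinks during this process. Consequently, a player lies outside $\HH(w)$ if and only if she is held down by some profile admissible for $(w,\HH(w))$.

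Let $S_j(w)=G_j(w)$ for $j\in\HH(w)$, and $S_j(w)=A_j$ otherwise. These sets are non-empty, because $w$ itself is admissible. We claim that $(\HH(w),S(w))$ is $(k,\beta)$-covered. Let $i\in\HH(w)$, and let $y$ be $k$-uniform on $S(w)$. The profile with strategies $\frac12y_j+\frac12w_j$ is admissible, so some action $a$ earns more than $1-\eta$ against it. The opponents all follow $y$ with probability $2^{1-m}$, and likewise for $w$. Hence $u_i(a,y)\ge1-\beta$ and $u_i(a,w)\ge1-\beta\ge\frac12$. The second inequality says that $a\in S_i(w)$, which proves the claim.

Now take any pure profile $w^0$. Given $w^s$, write $\HH_s=\HH(w^s)$, let $B^{s+1}$ be a closed family of size $R$ in $(\HH_s,S(w^s))$, and choose $w^{s+1}\in\prod_jB^{s+1}_j$. There is an $r\in\{0,\dots,m\}$ with
$$J:=\HH_{r+1}\cap\dots\cap\HH_{m+1}\ \subseteq\ \HH_r.$$
Otherwise, for each $r$, some player is absent from $\HH_r$ and present in all of $\HH_{r+1},\dots,\HH_{m+1}$. These would be $m+1$ distinct players.

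For each $i\notin J$, choose $s(i)\in\{r+1,\dots,m+1\}$ with $i\notin\HH_{s(i)}$. Choose also a profile $y^i$ that is admissible for $(w^{s(i)},\HH_{s(i)})$ and holds down $i$. Let $x_j$ be the equal mixture of the following strategies, of which there are at most $R+2m$:
$$\text{the actions in }B^{r+1}_j,\qquad w^{r+2}_j,\dots,w^{m+1}_j,\qquad y^i_j\ \ (i\notin J).$$
Any fixed choice of one such strategy for each of $m-1$ players occurs with probability at least $p=(R+2m)^{1-m}$. Note that $\delta=\eta p$.

If $i\notin J$, then every action of $i$ earns at most $1-\eta p$ against $x$. So every action is a $(1-\delta)$-best response.

If $i\in J$, then every supported action $a$ earns at least $\frac12$ against a pure profile that lies in $\prod_jB^{r+1}_j$ or among $w^{r+1},\dots,w^{m+1}$. For $a\in B^{r+1}_i$ this holds because $i\in\HH_r$. For $a=w^s_i$ with $s\ge r+2$, it holds because $i\in\HH_{s-1}$, so that $a\in G_i(w^{s-1})$. Every other supported action lies in $G_i(w^s)\cup\{w^s_i\}$ for some $s\in\{r+1,\dots,m+1\}$, by admissibility. In all cases $u_i(a,x)\ge p/2\ge\delta$, as required. \qed
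\end{proof}

\noindent{\tt Random Replies.}\\
Fix a $(k,\beta)$-covered pair $(\HH,S)$, and write $S_{-i}=\prod_{j\ne i}S_j$. Tuples $\xi^1,\dots,\xi^k\in S_{-i}$ determine a multiset of $k$ actions for each opponent of $i$. For $i\in\HH$, let $b_i(\xi^1,\dots,\xi^k)\in S_i$ earn at least $1-\beta$ against independent uniform choices from these multisets. We choose it as a function of the multisets alone. For $i\notin\HH$, let $b_i$ be a constant in $S_i$.

By Brouwer's theorem there are distributions $\mu_j$ on $S_j$ with the following property. If $\xi^1,\dots,\xi^k$ are drawn independently from $\mu_{-i}=\prod_{j\ne i}\mu_j$, then $b_i(\xi^1,\dots,\xi^k)$ has distribution $\mu_i$. A \emph{reply} of player $i$ to $\xi\in S_{-i}$ is the random action $b_i(\xi,\xi^2,\dots,\xi^k)$, where $\xi^2,\dots,\xi^k$ are fresh samples from $\mu_{-i}$.

\begin{lemma}\label{lem:reply}
Let $\xi\sim\mu_{-i}$, and let $z$ be a reply of player $i$ to $\xi$.
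\begin{itemize}
\item[(a)] $z$ has distribution $\mu_i$. If $i\in\HH$, then $\Pr[u_i(z,\xi)<\frac12]\le2\beta$.
\item[(b)] If $Z$ is conditionally independent of $\xi$ given $z$, then $\Inf(Z;\xi)\le\Inf(Z;z)/k$.
\end{itemize}
Part (b) also holds when $\xi$ is a finite family of independent such tuples, for any players, and $z$ is a family consisting of one independent reply to each.
\end{lemma}
\begin{proof}
Write $\xi^1=\xi$. Permuting the $k$ samples of each opponent separately changes neither $z$ nor the joint distribution of the samples. So $\E\,u_i(z,\xi)$ equals the expected payoff of $z$ against independent uniform choices from the multisets. This is at least $1-\beta$ for $i\in\HH$, and (a) follows from Markov's inequality and the choice of $\mu$.

For (b), generate $Z$ from $z$ using fresh randomness. By symmetry, every pair $(Z,\xi^r)$ has the same distribution. Since the $\xi^r$ are independent,
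$$k\,\Inf(Z;\xi)=\sum_{r=1}^k\Inf(Z;\xi^r)\le\Inf(Z;\xi^1,\dots,\xi^k)\le\Inf(Z;z).$$
For a family, apply the same argument with $\xi^r$ consisting of the $r$-th tuple used by each reply. \qed
\end{proof}

We will close cycles by a simple observation. If a set of ordered pairs has probability more than $\frac12$ under a product distribution $\pi\otimes\pi$, then it contains a pair together with its reverse. We write $\|\cdot\|$ for total variation distance. By Pinsker's inequality, conditioning $Z$ on $\xi$ moves its distribution by at most $\sqrt{\Inf(Z;\xi)}$ on average, and the same holds conditionally.

\begin{lemma}\label{lem:four}
If $\beta=1/(16m^2)$ and $k=\lceil32m^5\sqrt{\log n}\rceil$, then $(\HH,S)$ contains a closed family of size $4m$.
\end{lemma}
\begin{proof}
Consider arrays $X=(X_{ij})_{i\ne j}$ with $X_{ij}\in S_j$. Row $i$, written $X_i$, is an element of $S_{-i}$. Column $j$ consists of $m-1$ actions of player $j$. A \emph{step} produces a new array $X'$ in which each entry $X'_{ij}$ is an independent reply of player $j$ to the row $X_j$. The step is \emph{winning} if $u_j(X'_{ij},X_j)\ge\frac12$ for all $j\in\HH$ and $i\ne j$.

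Let $W$ be an array with independent entries $W_{ij}\sim\mu_j$, and take three steps $W\to X\to X'\to X''$. Let $\pi$ be the distribution of $X$. Under $\pi$ the columns are independent; let $\nu_j$ be the distribution of column $j$. Each single row $X_l$ has distribution $\mu_{-l}$, although different rows are correlated. We will show that the distribution of $(X,X'')$ is close to $\pi\otimes\pi$.

\smallskip
\emph{One row has little influence.} Fix players $j\ne l$. Take $\xi\in S_{-l}$, and take a tuple $y$ of actions for the players other than $j$ and $l$. Let $y_l$ be a reply to $\xi$, and let $Z=(z_1,\dots,z_{m-1})$ be independent replies of $j$ to $(y_l,y)$. Let $\phi_{jl}(\xi,y)\in[0,1]$ be the distance by which the distribution of $Z$ changes when $y_l$ is replaced by a fresh sample from $\mu_l$.

Suppose that all coordinates of $(\xi,y)$ are independent, with distributions given by $\mu$. Then
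$$\Inf(Z;\xi\mid y)=\Inf(Z,y;\xi)\le\frac{\Inf(Z,y;y_l)}{k}\le\frac{\Inf(Z;y_l,y)}{k}\le\frac1k\sum_{p=1}^{m-1}\Inf(z_p;y_l,y)\le\frac{m\log n}{k^2}.$$
The first and last inequalities use Lemma~\ref{lem:reply}(b). The second uses the independence of $y_l$ and $y$, and the third uses the conditional independence of the $z_p$. So in this case
\begin{equation}\label{eq:one}
\E\,\phi_{jl}(\xi,y)\ \le\ \tau:=\frac{\sqrt{m\log n}}{k}\ \le\ \frac1{32m^4}.
\end{equation}

For a fixed array $Y$, let $Q_j(Y)$ be the distribution of column $j$ two steps after $Y$. This column consists of replies to $(y_l)_{l\ne j}$, where $y_l$ is a reply to $Y_l$. Replacing the $y_l$ by fresh samples one at a time gives
\begin{equation}\label{eq:hybrid}
\|Q_j(Y)-\nu_j\|\ \le\ \sum_{l\ne j}\E\,\phi_{jl}(Y_l,y^{(l)}).
\end{equation}
Here $y^{(l)}_h$ is a fresh sample from $\mu_h$ if $h<l$, and a reply to $Y_h$ if $h>l$. The rows of $W$ are independent, so (\ref{eq:one}) and (\ref{eq:hybrid}) yield
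\begin{equation}\label{eq:W}
\E\,\|Q_j(W)-\nu_j\|\le m\tau.
\end{equation}

\emph{Correlated rows.} Next apply (\ref{eq:hybrid}) with $Y=X$. Given $W$, the rows of $X$ are independent. Also, given $W$, a reply to $X_h$ is distributed as one coordinate of $Q_h(W)$. Its distribution is therefore within $\|Q_h(W)-\nu_h\|$ of $\mu_h$. By (\ref{eq:W}), replacing all the replies in $y^{(l)}$ by fresh samples changes the joint distribution of $(X_l,y^{(l)})$ by at most $m^2\tau$. After this replacement (\ref{eq:one}) applies, because $X_l\sim\mu_{-l}$. Thus
$$\E\,\|Q_j(X)-\nu_j\|\le m(m^2+1)\tau.$$
Given $X$, the rows of $X'$ are independent, and hence so are the columns of $X''$. Summing over $j$, we find that the distribution of $(X,X'')$ is within $2m^4\tau$ of $\pi\otimes\pi$.

\smallskip
\emph{Closing the cycle.} By Lemma~\ref{lem:reply}(a), the step $X\to X'$ fails to be winning with probability at most $2\beta m^2$. Each row $X'_j$ consists of replies to distinct rows of $X$. Conditioning on $W$ as above shows that its distribution is within $m^2\tau$ of $\mu_{-j}$. So the step $X'\to X''$ fails to be winning with probability at most $2\beta m^2+m^3\tau$.

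Consequently, the pairs of arrays that can be joined by two winning steps have $\pi\otimes\pi$-probability at least
$$1-4\beta m^2-m^3\tau-2m^4\tau\ \ge\ 1-\frac14-\frac3{32}\ >\ \frac12.$$
Some pair can therefore be joined in both directions. This gives a cyclic sequence of four arrays in which every step is winning. Let $B_j$ consist of the entries in column $j$ of these four arrays. \qed
\end{proof}

Deeper trees of replies allow a smaller $k$, at the price of a larger closed family.

\begin{lemma}\label{lem:deep}
Let $g\ge2$. If $\beta=1/(8m^{2g-1})$ and $k=\lceil8m^2(\log n)^{1/g}\rceil$, then $(\HH,S)$ contains a closed family of size $2m^{2g-1}$.
\end{lemma}
\begin{proof}
A \emph{pool} has $(m-1)^{g-1}$ entries from each $S_j$. Let $\pi$ be the distribution on pools with independent entries drawn according to $\mu$.

Given a pool $X$, generate a new pool $X'$ as follows. Each entry of $X'$ is the root of its own tree of depth $g$. Every node belongs to a player, and every internal node has one child for each other player. No player has more than $(m-1)^{g-1}$ leaves in one tree, so we may fill the leaves of each tree from distinct, fixed positions of $X$. Working upwards, let each internal node be an independent reply to its children. There are at most $m^g$ trees, and at most $m^{2g-1}$ internal nodes in all.

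Let $X\sim\pi$. Within one tree, the nodes at each depth are independent and distributed according to $\mu$. Applying Lemma~\ref{lem:reply}(b) at each depth shows that the root has mutual information at most $k^{-g}\log n$ with its leaves, and hence with $X$. The roots are independent given $X$. So the distribution of $(X,X')$ is within $m^g\sqrt{k^{-g}\log n}\le\frac18$ of $\pi\otimes\pi$.

By Lemma~\ref{lem:reply}(a), with probability at least $1-2\beta m^{2g-1}=\frac34$, every internal node of a player in $\HH$ earns at least $\frac12$ against its children. As $\frac34-\frac18>\frac12$, there are two pools each of which can be generated from the other in this way. The internal nodes of the two constructions form a closed family, because the leaves of each are roots of the other. \qed
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:upper}.}
Lemmas~\ref{lem:reduce} and~\ref{lem:four} give supports of size $O(m^6\sqrt{\log n})$ with
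$$\delta=\frac{(12m)^{1-m}}{16m^2}=\frac3{4m}\,(12m)^{-m}\ \ge\ (24m)^{-m}.$$
This proves (a). For (b), use Lemma~\ref{lem:deep} instead. Then $2R+4m\le8m^{2g-1}$, so $\delta\ge(8m^{2g-1})^{-m}$. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{thm:main}.}
Fix $\alpha\in(0,1)$, and let $q=(1-\alpha)m/(2C\log^4m)$. For large $m$ we have $q\ge2$, and the exponent in Theorem~\ref{thm:lower} is $(1+\alpha)/2>\alpha$. Since $s(m,n,\eps)$ is non-increasing in $\eps$, we obtain
$$1-\eps_\alpha(m)\ \le\ q^{-m}=m^{-(1-o(1))m}.$$
If $\alpha\ge\frac12$, then Theorem~\ref{thm:upper}(a) gives $1-\eps_\alpha(m)\ge(24m)^{-m}$. If $\alpha<\frac12$, apply Theorem~\ref{thm:upper}(b) with $g=\lceil1/\alpha\rceil$. \qed

\section{Conclusion}

With $\eps=1-q^{-m}$, the exponent of $\log n$ in the worst-case support size falls from $1-o(1)$ to at most $\frac12$ as $q$ grows from $o(m/\log^4m)$ to $24m$. Theorem~\ref{thm:upper} also speeds up support enumeration. The strategies in part (a) are uniform on multisets of size $O_m(\sqrt{\log n})$. So, for fixed $m$, exhaustive search finds a $(1-(24m)^{-m})$-WSNE in time $n^{O(\sqrt{\log n})}$.

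Our threshold is asymptotic in $m$, and Theorem~\ref{thm:lower} has content only when $m$ is very large. In particular, we do not determine the exact exponent for two players in the range $\frac12<\eps<\frac23$ considered in~\cite{ANSV13}. Three questions remain for many players. Can the factor $\log^4m$ be removed? Are supports of size $\Omega_m(\log n)$, with no loss in the exponent, needed for some $q$ that tends to infinity with $m$? Finally, is the exponent exactly $\frac12$ just above the threshold, say at $q=m^{3/2}$, or does it already tend to zero there?

\end{document}
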